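\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[tbtags]{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\numberwithin{equation}{section}
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mydef}{Definition}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\hR}{\hat{\mathcal{R}}}
\newcommand{\hS}{\hat{\mathcal{S}}}
\newcommand{\bR}{\bar{\mathcal{R}}}
\newcommand{\bS}{\bar{\mathcal{S}}}
\newcommand{\hT}{\hat{\Theta}}
\newcommand{\tT}{\tilde{\Theta}}

\title{\bf A Short Proof of the Saddle Point and $H_\infty$ Theorem for Regime Switching
Linear-Quadratic Systems under Partial Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad This paper revisits a finite-horizon stochastic linear-quadratic problem with Markovian regime switching, in which the controller observes the Markov chain and one of two Brownian motions, while the disturbance observes everything. Suppose that the two associated Riccati equations have a solution whose control weight is uniformly positive definite and whose disturbance weights are uniformly negative definite. Under standard conditions on the coefficients, Xiang and Shi showed that the soft-constrained game then has a closed-loop saddle point. By a separate argument, they showed that the resulting controller has $H_\infty$ norm strictly below the prescribed level. We obtain both conclusions from one inequality: a player who deviates alone loses at least a fixed multiple of the squared distance to the equilibrium outcome. The $H_\infty$ bound is this inequality for zero data. The proof takes one application of It\^o's formula and the estimate that makes the closed-loop system well posed.

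\vspace{2mm}

\noindent{\bf Keywords:}\quad Zero-sum stochastic differential game, closed-loop saddle point, $H_\infty$ control, regime switching, partial information

\section{Introduction}

A classical way to attenuate disturbances in a linear system is to let the disturbance play against the controller in a zero-sum \emph{linear-quadratic} (LQ) game. Ba\c{s}ar and Bernhard \cite{Basar95} gave a systematic account of this approach, and Hinrichsen and Pritchard \cite{Hinrichsen98} developed $H_\infty$ theory for systems with multiplicative noise. For stochastic LQ games with complete information, Sun and Yong \cite{Sun14} characterized closed-loop saddle points by a Riccati equation, and Yu \cite{Yu15} constructed optimal control-strategy pairs by completing squares for one player after the other. Wu et al.\ \cite{Wu24} treated games with regime switching, and Sun et al.\ \cite{Sun21} treated mean-field games, which lead to two Riccati equations.

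When information is incomplete, a basic tool is the orthogonal splitting of the state into a filter and an error. Sun and Xiong \cite{Sun23} used it for partially observed LQ control; see also Li et al.\ \cite{Li24} for partial information. Yu and Yue \cite{Yu25} solved a partially observed game by completing the square for both players at once, and Xiao et al.\ \cite{Xiao26} studied partially observed $H_2/H_\infty$ control. In these last two works the noise is additive and the players share the same information.

Xiang and Shi \cite{Xiang26} considered multiplicative noise, regime switching, and a disturbance that is better informed than the controller. Their main result assumes that two Riccati equations are solvable with uniformly definite weights, and it has two parts: an explicit closed-loop saddle point with its value \cite[Theorem 4.4]{Xiang26}, and the strict $H_\infty$ bound for the corresponding controller \cite[Theorem 4.5]{Xiang26}. They find the saddle point through two auxiliary games and verify it by completing squares. For the $H_\infty$ bound, they rearrange a Riccati equation by Schur complements and carry out a new It\^o computation. They then invert two operators, one for each square in the cost, and combine the two bounds by Young's inequality with a tuned parameter. We know of no other proof of this result.

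We prove both parts together, under no additional assumption (see Theorem \ref{thm}). The argument is organized around a single process $e$, the difference between the players' actions and the candidate feedback. The cost equals the value plus a quadratic form in $e$ (see Lemma \ref{lem-cost}). The same $e$ is an input to the closed-loop system, so it controls the distance to the equilibrium outcome (see Lemma \ref{lem-loop}). Compared with \cite{Xiang26}, the proof is simpler in three respects.

(1) The $H_\infty$ bound has no proof of its own, since it is the saddle inequality \eqref{strong} for zero data. The rearranged Riccati equation, the second It\^o computation, the two inverse operators and the tuned parameter are not needed.

(2) The saddle inequalities are checked as they are defined, without passing to an equivalent formulation. We use no Schur complement, no auxiliary game and no analysis of the threshold level $\gamma^*$.

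(3) The filter and the error are handled by the same quadratic form, which is expanded only once.

The ingredients are known, and the simplification lies in how they are combined. The identity of Lemma \ref{lem-cost} occurs in the proof of \cite[Theorem 4.4]{Xiang26}. The bound in Lemma \ref{lem-loop} is a partial information version of a lemma of Sun et al.\ \cite[Lemma 2.5 of the arXiv version]{Sun16}. The filtering equation is standard, see \cite{Xiong08}. We prove all three below. As in \cite{Xiang26}, solvability of the Riccati equations is a hypothesis. We do not revisit the auxiliary games of that paper.

Section 2 states the problem. Section 3 proves two standard facts about the state equation, and Section 4 proves the theorem. Section 5 contains closing comments.

\section{Preliminaries and problem formulation}

Fix $T>0$. Let $W$ and $\overline W$ be one-dimensional Brownian motions, and let $\alpha$ be a Markov chain with finite state space $\mathcal I$ and generator $(\lambda_{ij})$. The three processes are independent. Let $\mathbb F=\{\mathcal F_s\}$ be the augmented filtration of $(W,\overline W,\alpha)$, and $\mathbb G=\{\mathcal G_s\}$ that of $(W,\alpha)$. For an initial time $t\in[0,T)$ and an initial regime $i$, expectations are taken given $\alpha(t)=i$. This preserves the independence.

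We write $L^2_{\mathbb F}$ and $L^2_{\mathbb G}$ for the spaces of processes on $[t,T]$ that are progressively measurable for the respective filtration and satisfy $\|\phi\|^2:=\E\int_t^T|\phi|^2ds<\infty$. The Banach space of continuous $\mathbb F$-adapted processes with $\E\sup_{[t,T]}|x|^2<\infty$ is denoted by $\mathcal X$. For a symmetric matrix $M$, we put
\[
M[y]:=\langle My,y\rangle .
\]
All coefficients are deterministic functions of $(s,j)\in[0,T]\times\mathcal I$. Along trajectories they are evaluated at $(s,\alpha(s))$, and this argument is omitted. If each $M(\cdot,j)$ is absolutely continuous, we set
\[
\cD M(s,j):=\dot M(s,j)+\sum_{l\in\mathcal I}\lambda_{jl}M(s,l).
\]
By Dynkin's formula for the chain, $M(s,\alpha(s))-\int_t^s\cD M(r,\alpha(r))dr$ is an $\mathbb F$-martingale of finite variation (see \cite{Mao06}).

An \emph{admissible pair} is a column $a=(u,v)$ formed by an $\R^m$-valued control $u\in L^2_{\mathbb G}$ and an $\R^{n_v}$-valued disturbance $v\in L^2_{\mathbb F}$. Subscripts $1$ and $2$ denote the blocks corresponding to $u$ and $v$. For a square-integrable $\mathcal F_t$-measurable $\xi$, the $\R^n$-valued state solves
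\begin{equation}\label{state}
dx=f(x,a)\,ds+h(x,a)\,dW+\bar h(x,a)\,d\overline W,\qquad x(t)=\xi,
\end{equation}
where
\[
f(x,a):=Ax+Ba+b,\qquad h(x,a):=Cx+Da+\sigma,\qquad \bar h(x,a):=\bar Cx+\bar Da+\bar\sigma .
\]
Let $R=\operatorname{diag}(R_1,R_2)$ and $R_\gamma=\operatorname{diag}(R_1,R_2-\gamma^2I)$. The soft-constrained cost at level $\gamma$ is
\begin{equation}\label{cost}
\begin{aligned}
J_\gamma(t,\xi,i;a)&:=\E\Big\{G[x(T)]+2\langle g,x(T)\rangle+\int_t^T\ell(x,a)\,ds\Big\},\\
\ell(x,a)&:=Q[x]+2\langle Sx,a\rangle+R_\gamma[a]+2\langle q,x\rangle+2\langle\rho,a\rangle ,
\end{aligned}
\end{equation}
where $G$ and $g$ depend on $\alpha(T)$. The original cost is $J:=J_\gamma+\gamma^2\|v\|^2$. A superscript $0$, as in $f^0$, $\ell^0$ or $J^0$, refers to the \emph{homogeneous} problem, in which $b,\sigma,\bar\sigma,q,\rho,g$ are replaced by zero. The assumptions are those of \cite{Xiang26}, each imposed in every regime.

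\textbf{(H1)} On $[0,T]$, we have $A,b\in L^1$, \ $B,C,\bar C,\sigma,\bar\sigma\in L^2$ and $D,\bar D\in L^\infty$.

\textbf{(H2)} On $[0,T]$, we have $Q,q\in L^1$, \ $S,\rho\in L^2$ and $R\in L^\infty$. The matrices $G,Q,R$ are symmetric.

\textbf{(H3)} $G\ge0$, $R$ is uniformly positive definite, and $Q-S^\top R^{-1}S\ge0$ a.e.

A \emph{closed-loop strategy} is a triple $(\hT,\tT,\bar v)$. Here $\hT$ and $\tT$ are deterministic $(m+n_v)\times n$ matrix functions, square-integrable on $[t,T]$ in each regime, with $\tT_1=0$, and $\bar v=(v_1,v_2)$ is an admissible pair. For a process $\phi$, write
\[
\hat\phi(s):=\E[\phi(s)\,|\,\mathcal G_s],\qquad \tilde\phi(s):=\phi(s)-\hat\phi(s),
\]
taking a $\mathbb G$-progressive version of $\hat\phi$. Given $u\in L^2_{\mathbb G}$ and $v\in L^2_{\mathbb F}$, a strategy produces three pairs,
\begin{equation}\label{pairs}
a^*=\hT\hat x+\tT\tilde x+\bar v,\qquad
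a^v=(\hT_1\hat x+v_1,\ v),\qquad
a^u=(u,\ \hT_2\hat x+\tT_2\tilde x+v_2).
\end{equation}
In each of them, $x$ is the state generated by that pair. Thus $a^*$ is the outcome of the strategy, $a^v$ arises when only the disturbance deviates, and $a^u$ when only the controller deviates. Lemma \ref{lem-loop} shows that they are well defined.

\begin{mydef}
A closed-loop strategy is a closed-loop saddle point on $[t,T]$ if, for all $(\xi,i)$, all $u\in L^2_{\mathbb G}$ and all $v\in L^2_{\mathbb F}$,
\[
J_\gamma(t,\xi,i;a^v)\le J_\gamma(t,\xi,i;a^*)\le J_\gamma(t,\xi,i;a^u).
\]
\end{mydef}

\begin{mydef}
Let $t=0$ and let (H1)--(H3) hold, so that $J^0\ge0$. The $H_\infty$ norm of the controller $u^*=\hT_1\hat x+v_1$ is computed on the homogeneous system:
\[
\|\mathcal L_{u^*}\|:=\sup_{0\ne v\in L^2_{\mathbb F}}\frac{J^0\big(0,0,i;(\hT_1\hat x,v)\big)^{1/2}}{\|v\|}.
\]
\end{mydef}

\textbf{Problem (R-SCG).} Given $\gamma>0$, find a closed-loop saddle point whose controller satisfies $\|\mathcal L_{u^*}\|<\gamma$.

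\section{The filtering process and the closed-loop system}

We begin with Pythagoras' theorem. Let $Z$ be square-integrable, $\hat Z=\E[Z\,|\,\mathcal G_s]$ and $\tilde Z=Z-\hat Z$. If $F(z)=M[z]+2\langle p,z\rangle+p_0$ has bounded $\mathcal G_s$-measurable coefficients, then
\begin{equation}\label{pyth}
\E F(Z)=\E F(\hat Z)+\E M[\tilde Z],
\end{equation}
because the terms linear in $\tilde Z$ have zero conditional mean. In particular, $\|\phi\|^2=\|\hat\phi\|^2+\|\tilde\phi\|^2$.

The first lemma is the usual Picard estimate, applied to a feedback of $\hat x$ and $\tilde x$.

\begin{mylem}\label{lem-loop}
Let (H1) hold, and let $K,L$ be deterministic $(m+n_v)\times n$ matrix functions, square-integrable on $[t,T]$ in each regime. For every $w\in L^2_{\mathbb F}$, equation \eqref{state} with
\begin{equation}\label{loop}
a=K\hat x+L\tilde x+w
\end{equation}
has a unique solution $x\in\mathcal X$, and $a\in L^2_{\mathbb F}$. If $a'$ corresponds to another input $w'$ and the same $\xi$, then
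\begin{equation}\label{lip}
\|a-a'\|\le\kappa\|w-w'\|,
\end{equation}
where $\kappa>0$ does not depend on $w,w',\xi,i,b,\sigma,\bar\sigma$.
\end{mylem}

\begin{proof}
In this proof the norm of a coefficient means its maximum over the regimes. Put $\theta:=|K|+|L|\in L^2$ and $k:=|A|+|C|^2+|\bar C|^2+\theta^2\in L^1$. For $x\in\mathcal X$ and $w\in L^2_{\mathbb F}$, define $a$ by \eqref{loop}, and let $\Phi(x,w)$ be the right side of \eqref{state} in integral form. Let $\Delta$ denote the difference between two choices of $(x,w)$. By \eqref{pyth},
\begin{equation}\label{da}
\E|\Delta a(s)|^2\le2\theta(s)^2\,\E|\Delta x(s)|^2+2\,\E|\Delta w(s)|^2 .
\end{equation}
The Cauchy--Schwarz and Doob inequalities then give constants $c_1,c$ such that
\begin{equation}\label{picard}
\begin{aligned}
\E\sup_{[t,s]}|\Delta\Phi|^2
&\le c_1\int_t^s\Big\{\big(|A|+|C|^2+|\bar C|^2\big)\E|\Delta x|^2+\E|\Delta a|^2\Big\}dr\\
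&\le c\int_t^sk\,\E|\Delta x|^2dr+c\|\Delta w\|^2 .
\end{aligned}
\end{equation}
Since $\Phi(0,0)\in\mathcal X$, these bounds show that $a\in L^2_{\mathbb F}$ and $\Phi(x,w)\in\mathcal X$. For fixed $w$, the $N$th iterate of $\Phi(\cdot,w)$ has squared Lipschitz constant at most $(c\int_t^Tk)^N/N!$, so $\Phi(\cdot,w)$ has a unique fixed point. For two fixed points, \eqref{picard} and Gronwall's inequality give $\E|\Delta x(s)|^2\le c\exp(c\int_t^Tk)\|\Delta w\|^2$. Inserting this in \eqref{da} and integrating proves \eqref{lip}.
\end{proof}

The case $K=L=0$ is the open-loop equation. Each pair in \eqref{pairs} has the form \eqref{loop} and has a $\mathbb G$-progressive first component, so it is well defined and admissible.

\begin{mylem}\label{lem-filter}
Let (H1) hold, and let $x$ be the state of an admissible pair $a$. Then $\hat x$ and $\tilde x$ have versions in $\mathcal X$, and
\begin{equation}\label{filter}
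\begin{aligned}
d\hat x&=f(\hat x,\hat a)\,ds+h(\hat x,\hat a)\,dW,\\
d\tilde x&=f^0(\tilde x,\tilde a)\,ds+h^0(\tilde x,\tilde a)\,dW+\bar h(x,a)\,d\overline W .
\end{aligned}
\end{equation}
\end{mylem}

\begin{proof}
If $Z$ is integrable and $\mathcal F_r$-measurable, then $\E[Z\,|\,\mathcal G_T]=\E[Z\,|\,\mathcal G_r]$, since both sides are obtained by integrating out the independent path $\overline W$. For $\phi\in L^2_{\mathbb F}$, it follows that
\[
\E\Big[\int_t^s\phi\,dW\,\Big|\,\mathcal G_T\Big]=\int_t^s\hat\phi\,dW,\qquad
\E\Big[\int_t^s\phi\,d\overline W\,\Big|\,\mathcal G_T\Big]=0 .
\]
Indeed, for $\phi=Z\mathbf 1_{(r,r']}$ these hold because $W(r')-W(r)$ is $\mathcal G_T$-measurable and $\overline W(r')-\overline W(r)$ is independent of $\mathcal F_r\vee\mathcal G_T$. The general case follows from the It\^o isometry. Conditioning \eqref{state} on $\mathcal G_T$, with Fubini's theorem for the drift, gives the first equation. Its right side defines an element of $\mathcal X$ by the Cauchy--Schwarz and Doob inequalities. Subtracting it from \eqref{state} gives the second equation.
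\end{proof}

\section{Saddle point and robust $H_\infty$ control of Problem (R-SCG)}

Let $\Pi$ and $P$ be symmetric $n\times n$ matrix functions on $[t,T]\times\mathcal I$, absolutely continuous in time. For $M=\Pi$ or $M=P$, set
\[
\begin{aligned}
\cQ_M&:=\cD M+MA+A^\top M+C^\top MC+\bar C^\top\Pi\bar C+Q,\\
\mathcal S_M&:=B^\top M+D^\top MC+\bar D^\top\Pi\bar C+S,\\
\mathcal R_M&:=R_\gamma+D^\top MD+\bar D^\top\Pi\bar D .
\end{aligned}
\]
These are the coefficients of the following quadratic form, in which $f^0,h^0,\bar h^0,\ell^0$ are evaluated at $(y,a)$:
\begin{equation}\label{H}
\begin{aligned}
H_M(y,a)&:=(\cD M)[y]+2\langle My,f^0\rangle+M[h^0]+\Pi[\bar h^0]+\ell^0\\
&\phantom{:}=\cQ_M[y]+2\langle\mathcal S_My,a\rangle+\mathcal R_M[a].
\end{aligned}
\end{equation}
To match \cite{Xiang26}, write $\hS:=\mathcal S_P$, $\hR:=\mathcal R_P$, $\bS_2:=(\mathcal S_\Pi)_2$ and $\bR_2:=(\mathcal R_\Pi)_{22}$. The Riccati equations of that paper and their sign conditions, including its Condition (I\&II), now read as follows.

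\textbf{Condition (R).} There exist $\Pi,P$ as above and $\delta>0$ such that, in each regime and a.e.\ on $[t,T]$,
\begin{gather}
\cQ_\Pi=\bS_2^\top\bR_2^{-1}\bS_2,\qquad \cQ_P=\hS^\top\hR^{-1}\hS,\qquad \Pi(T)=P(T)=G,\label{ric}\\
\hR_{11}\ge\delta I,\qquad \hR_{22}\le-\delta I,\qquad \bR_2\le-\delta I.\label{sign}
\end{gather}

The signs make $\hR^{-1}$ bounded. Indeed, for a vector $a=(u,v)$,
\[
|\hR a|\,|a|\ge\langle\hR a,(u,-v)\rangle=\hR_{11}[u]-\hR_{22}[v]\ge\delta|a|^2 .
\]
Under (H1)--(H2) we also have $\hS,\bS_2\in L^2$. Hence the linear system of ordinary differential equations
\begin{equation}\label{eta}
\begin{gathered}
\cD\eta+A^\top\eta+Pb+C^\top P\sigma+\bar C^\top\Pi\bar\sigma+q=\hS^\top\hR^{-1}\Psi,\qquad \eta(T)=g,\\
\text{where}\quad\Psi:=B^\top\eta+D^\top P\sigma+\bar D^\top\Pi\bar\sigma+\rho,
\end{gathered}
\end{equation}
has integrable coefficients. It therefore has a unique solution $\eta$, and $\Psi\in L^2$. Consequently,
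\begin{equation}\label{strategy}
\hT^*:=-\hR^{-1}\hS,\qquad
\tT^*:=\begin{pmatrix}0\\-\bR_2^{-1}\bS_2\end{pmatrix},\qquad
\bar v^*:=-\hR^{-1}\Psi
\end{equation}
is a closed-loop strategy. With $\hat\xi:=\E[\xi\,|\,\mathcal G_t]$, $\tilde\xi:=\xi-\hat\xi$ and $c_0:=P[\sigma]+\Pi[\bar\sigma]+2\langle\eta,b\rangle$, put
\begin{equation}\label{value}
V_\gamma(t,\xi,i):=\E\Big\{\Pi(t,i)[\tilde\xi]+P(t,i)[\hat\xi]+2\langle\eta(t,i),\hat\xi\rangle
+\int_t^T\big(c_0-\hR^{-1}[\Psi]\big)ds\Big\}.
\end{equation}

The next lemma contains the only It\^o computation in the paper.

\begin{mylem}\label{lem-cost}
Let (H1)--(H2) and Condition (R) hold. For any admissible pair $a$ with state $x$, define the deviation
\begin{equation}\label{e}
e:=a-\hT^*\hat x-\tT^*\tilde x-\bar v^*\in L^2_{\mathbb F}.
\end{equation}
Then
\begin{equation}\label{identity}
J_\gamma(t,\xi,i;a)=V_\gamma(t,\xi,i)+\E\int_t^T\big(\hR[\hat e]+\bR_2[\tilde e_2]\big)ds .
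\end{equation}
\end{mylem}

\begin{proof}
Let $Y:=P[\hat x]+2\langle\eta,\hat x\rangle+\Pi[\tilde x]$. By \eqref{filter} and It\^o's formula, $Y(s)-Y(t)-\int_t^s\mu\,dr$ is a local martingale, where
\[
\begin{aligned}
\mu={}&(\cD P)[\hat x]+2\langle\cD\eta,\hat x\rangle+2\langle P\hat x+\eta,f(\hat x,\hat a)\rangle+P[h(\hat x,\hat a)]\\
&+(\cD\Pi)[\tilde x]+2\langle\Pi\tilde x,f^0(\tilde x,\tilde a)\rangle+\Pi[h^0(\tilde x,\tilde a)]+\Pi[\bar h(x,a)].
\end{aligned}
\]
It is a martingale, because $\sup|Y|+\int_t^T|\mu|\,ds$ is integrable by (H1) and $\hat x,\tilde x\in\mathcal X$. By \eqref{pyth}, $\E Y(T)$ is the terminal cost in \eqref{cost}. Thus
\begin{equation}\label{dynkin}
J_\gamma(t,\xi,i;a)=\E Y(t)+\int_t^T\E\big\{\mu+\ell(x,a)\big\}ds .
\end{equation}
The only part of the integrand that mixes filters and errors is the quadratic polynomial $\Pi[\bar h(x,a)]+\ell(x,a)$. Split it by \eqref{pyth} with $Z=(x,a)$, and collect terms by degree. The quadratic terms are those of \eqref{H}, and the coefficients of $2\hat x$ and $2\hat a$ are the left side of \eqref{eta} and $\Psi$, respectively. For a.e.\ $s$ this gives
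\[
\E\big\{\mu+\ell(x,a)\big\}
=\E\Big\{H_\Pi(\tilde x,\tilde a)+H_P(\hat x,\hat a)
+2\langle\hS^\top\hR^{-1}\Psi,\hat x\rangle+2\langle\Psi,\hat a\rangle+c_0\Big\}.
\]
Since $u$ is $\mathbb G$-adapted, $\tilde a=(0,\tilde v)$. Hence \eqref{ric} yields
\[
\begin{aligned}
H_\Pi(\tilde x,\tilde a)&=\bR_2\big[\tilde v+\bR_2^{-1}\bS_2\tilde x\big],\\
H_P(\hat x,\hat a)+2\langle\hS^\top\hR^{-1}\Psi,\hat x\rangle+2\langle\Psi,\hat a\rangle
&=\hR\big[\hat a+\hR^{-1}(\hS\hat x+\Psi)\big]-\hR^{-1}[\Psi].
\end{aligned}
\]
All the coefficients are $\mathbb G$-adapted, so \eqref{e} gives $\tilde e_2=\tilde v+\bR_2^{-1}\bS_2\tilde x$ and $\hat e=\hat a+\hR^{-1}(\hS\hat x+\Psi)$. Substitution in \eqref{dynkin} proves \eqref{identity}.
\end{proof}

We can now prove Theorems 4.4 and 4.5 of \cite{Xiang26} together.

\begin{mythm}\label{thm}
Let $\gamma>0$ and $t\in[0,T)$, and let (H1)--(H2) and Condition (R) hold. Let $a^*,a^v,a^u$ be the pairs \eqref{pairs} of the strategy \eqref{strategy}. Then there is $\varepsilon>0$ with the following properties.

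(i) For all $(\xi,i)$, we have $J_\gamma(t,\xi,i;a^*)=V_\gamma(t,\xi,i)$, and for all $u\in L^2_{\mathbb G}$ and $v\in L^2_{\mathbb F}$,
\begin{equation}\label{strong}
J_\gamma(t,\xi,i;a^v)+\varepsilon\|a^v-a^*\|^2\le V_\gamma(t,\xi,i)\le J_\gamma(t,\xi,i;a^u)-\varepsilon\|a^u-a^*\|^2 .
\end{equation}
In particular, \eqref{strategy} is a closed-loop saddle point with value \eqref{value}.

(ii) For all $i\in\mathcal I$ and $v\in L^2_{\mathbb F}$,
\begin{equation}\label{gain}
J^0\big(t,0,i;(\hT_1^*\hat x,v)\big)\le(\gamma^2-\varepsilon)\|v\|^2 .
\end{equation}
In particular, if $t=0$ and (H3) holds, then $\|\mathcal L_{u^*}\|<\gamma$, and \eqref{strategy} solves Problem (R-SCG).
\end{mythm}

\begin{proof}
(i) We apply \eqref{identity} and \eqref{sign} to the three pairs. For $a^*$ we have $e=0$, so $J_\gamma=V_\gamma$. For $a^v$ we have $e_1=0$, so
\[
J_\gamma-V_\gamma=\E\int_t^T\big(\hR_{22}[\hat e_2]+\bR_2[\tilde e_2]\big)ds
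\le-\delta\big(\|\hat e_2\|^2+\|\tilde e_2\|^2\big)=-\delta\|e\|^2 .
\]
For $a^u$ we have $e_2=0$ and $\hat e_1=e_1$, so
\[
J_\gamma-V_\gamma=\E\int_t^T\hR_{11}[e_1]\,ds\ge\delta\|e\|^2 .
\]
Now read \eqref{e} as the feedback \eqref{loop} with gains $(\hT^*,\tT^*)$. It says that any admissible $a$ is the response to the input $\bar v^*+e$, while $a^*$ is the response to $\bar v^*$. Hence $\|a-a^*\|\le\kappa\|e\|$ by \eqref{lip}, and \eqref{strong} holds with $\varepsilon=\delta/\kappa^2$.

(ii) Apply (i) to the homogeneous problem with $\xi=0$. The gains and $\varepsilon$ are unchanged, while $\eta$, $\bar v^*$, $a^*$ and $V_\gamma$ vanish. The left inequality in \eqref{strong} becomes
\[
J^0(t,0,i;a^v)-\gamma^2\|v\|^2\le-\varepsilon\|a^v\|^2\le-\varepsilon\|v\|^2,
\]
which is \eqref{gain}.
\end{proof}

The two remarks below are not part of the proof. They compare our hypotheses with the wording of those in \cite{Xiang26}.

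\begin{Remark}
Theorem 4.5 of \cite{Xiang26} states the equation for $P$ in a rearranged form. Multiplied out, that form is
\[
\cQ_P+\hS_1^\top\hT_1^*+(\hT_1^*)^\top\hS_1+(\hT_1^*)^\top\hR_{11}\hT_1^*-\mathbb S_2^\top\hR_{22}^{-1}\mathbb S_2=0,
\qquad\mathbb S_2:=\hS_2+\hR_{12}^\top\hT_1^* .
\]
The block rows of $\hR\hT^*=-\hS$ give $\hS_1=-\hR_{11}\hT_1^*-\hR_{12}\hT_2^*$ and $\mathbb S_2=-\hR_{22}\hT_2^*$. The left side therefore equals $\cQ_P-(\hT^*)^\top\hR\hT^*=\cQ_P-\hS^\top\hR^{-1}\hS$. So this is the same equation as in \eqref{ric}.
\end{Remark}

\begin{Remark}
The theorems in \cite{Xiang26} also assume $\gamma>\gamma^*$, where, under (H1)--(H3),
\[
\gamma^*:=\inf_{u\in L^2_{\mathbb G}}\ \sup_{0\ne v\in L^2_{\mathbb F}}\frac{J^0\big(0,0,i;(u,v)\big)^{1/2}}{\|v\|}.
\]
We did not use this, and it follows from Condition (R) on $[0,T]$. To see why, replace $B_1,D_1,\bar D_1,S_1$ by $0$ and $R_1$ by $I$. This changes neither the equation for $\Pi$ nor the cost of a pair $(0,v)$. The new system satisfies Condition (R) with $P=\Pi$, and its gain $\hT_1^*$ is zero. Then \eqref{gain} gives $J^0(0,0,i;(0,v))\le(\gamma^2-\varepsilon')\|v\|^2$ for some $\varepsilon'>0$, so $\gamma^*<\gamma$.
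\end{Remark}

\section{Conclusions}

When the two Riccati equations are solvable with the signs \eqref{sign}, the saddle point property and the strict $H_\infty$ bound are both instances of inequality \eqref{strong}. The splitting into filter and error is needed only to compute the cost. Adding the two parts of the deviation back together before estimating them reduces strictness to the well-posedness of the closed-loop system. Assumption (H3) serves only to make $J^0$ nonnegative, so that the $H_\infty$ norm is defined.

The argument relies on the controller's filtration being independent of the players' actions. It would be worthwhile to find a comparable proof when that filtration is generated by a controlled observation process.

\end{document}
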